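# A short proof of NP-completeness for maximum common characters in blocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ritt, Costa, Mergen and Orengo proved that the string comparison problem *maximum common characters in blocks* (MCCB) is NP-complete. Their reduction from 3-SAT uses minimum block length $k=3$ and an unbounded alphabet. We give a much shorter reduction from unrestricted vertex cover, with one string per vertex and three per edge. It also uses an unbounded alphabet, and it works for every fixed $k\ge 2$. After a recoding, the same argument gives NP-completeness over a binary alphabet when $k$ is part of the input.

*Keywords:* String comparison; Common substrings; Block moves; NP-completeness; Vertex cover

## 1. Introduction

Two records of the same object often contain the same words in a different order, as in *firstname* and *namefirst*. A similarity measure can allow for this by matching whole substrings regardless of their position, and by ignoring matches that are too short to be meaningful. The measure Carla of Mergen and Heuser (2005) works in this way. Ritt et al. (2009) named the underlying optimization problem *maximum common characters in blocks* (MCCB):

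**Instance** Strings $s$ and $t$ over an alphabet $\Sigma$, and an integer $k\ge1$.

**Solution** A list of strings $u_1,\dots,u_b$ of length at least $k$, called *blocks*, each with a chosen occurrence in $s$ and one in $t$. Within each of $s$ and $t$, the chosen occurrences are pairwise disjoint.

**Objective** Maximize the value $|u_1|+\dots+|u_b|$.

Theorem 1 of Ritt et al. states that the decision version is NP-complete, and their proof establishes this for $k=3$. We give a short proof for every fixed $k\ge2$. The only outside result we need is the NP-completeness of *vertex cover* (Karp, 1972): given a simple graph and an integer $q$, decide whether some set of at most $q$ vertices contains an end of every edge.

## 2. Related work

The proof of Ritt et al. (2009) is the only earlier one for MCCB that we know. It represents a variable by a chain of overlapping substrings with two best selections, one for each truth value. We keep the idea of a string that can be cut in two ways.

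Lopresti and Tomkins (1997) prove NP-completeness for several block edit models. Bafna et al. (1996) prove that selecting the largest number of non-overlapping local alignments is NP-hard. Their candidate alignments are listed in the input, whereas a reduction to MCCB must account for every sufficiently long common substring.

Hori et al. (2001) show that it is NP-complete to decide whether a multiset of strings occurs in a text without overlaps. Our construction shares their viewpoint, since $t$ serves only to store a multiset of strings.

Le and Pfender (2014) prove the hardness of finding a largest matching with distinct colors in an edge-colored path. Their result offers an indirect route to the case $k=3$, which we discuss in Section 5.

Reductions from vertex cover are classical in text compression (Storer and Szymanski, 1982). The one of Charikar et al. (2005) for the smallest grammar problem alternates letters with a common marker, so that a letter can be grouped with the marker on its left or on its right. We borrow this device. Here the letters stand for edges, and the covering condition comes from supplying one grouping once and the other twice.

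Section 3 contains the complete proof. Section 4 adds the extension to two letters, and Section 5 compares the reductions.

## 3. NP-completeness of MCCB

The decision version asks whether some solution has value at least a given integer $L$. As in Ritt et al. (2009), the alphabet is part of the input. Products of strings denote concatenation, in any fixed order.

**Theorem 1.** *MCCB is NP-complete. This remains true for every fixed $k\ge2$, with the alphabet part of the input.*

**Proof.** A solution is described by two starting positions and a length for each of at most $|s|$ blocks, and can be checked in polynomial time. So MCCB is in NP.

For hardness, take an instance $G=(V,E)$, $q$ of vertex cover and delete the isolated vertices. Write $m=|E|$ and let $d(v)$ be the degree of $v$, so that $\sum_v d(v)=2m$. The alphabet consists of the edges of $G$ and three more letters $a$, $\#$ and $\diamond$. Let $z=a^{k-1}$. For a vertex $v$ with incident edges $e_1,\dots,e_d$, put

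$$s_v=z\,e_1\,z\,e_2\cdots z\,e_d .$$

The instance of MCCB, computable in polynomial time, is

$$s=\prod_{v\in V}(s_v\,\#),\qquad t=\prod_{e\in E}(ze\diamond ez\diamond ez\,\diamond),\qquad L=k(2m-q).$$

Call the $3m$ strings $ze,ez,ez$ listed in $t$ its *pieces*. Each has length $k$. Since $z$ is nonempty, exactly one piece equals $ze$ for each edge $e$. A common substring of $s$ and $t$ contains neither $\#$ nor $\diamond$, and hence

$$\text{every block is a whole piece in } t \text{ and lies inside one } s_v \text{ in } s. \tag{1}$$

It remains to show that $G$ has a vertex cover of size at most $q$ if and only if some solution has at least $2m-q$ blocks.

Let $C$ be a vertex cover with $|C|\le q$. In each $s_v$, choose the blocks shown in parentheses:

$$
\begin{aligned}
&(ze_1)(ze_2)\cdots(ze_d) &&\text{if } v\notin C,\\
&z\,(e_1z)\cdots(e_{d-1}z)\,e_d &&\text{if } v\in C.
\end{aligned}
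$$

The string $ez$ is chosen at most twice, because $e$ has two ends. The string $ze$ is chosen at most once, because at most one end of $e$ lies outside $C$. So the blocks can be assigned to distinct pieces of $t$. The first line has $d(v)$ blocks and the second has $d(v)-1$, for a total of $2m-|C|\ge 2m-q$.

Conversely, take a solution with at least $2m-q$ blocks. Since $|s_v|=k\,d(v)$, the string $s_v$ holds at most $d(v)$ blocks. Let $C$ be the set of vertices for which it holds fewer. There are then at most $2m-|C|$ blocks, so $|C|\le q$. If $v\notin C$, blocks of length $k$ fill $s_v$ completely, so they are $ze_1,\dots,ze_d$. An edge $e$ with both ends outside $C$ would therefore need two pieces equal to $ze$, and there is only one. Thus $C$ is a vertex cover. $\square$

Table 1 illustrates the construction.

**Table 1.** The path with edges $e=uv$ and $f=vw$, for $k=2$. The pieces of $t$ are $ae,ea,ea,af,fa,fa$.

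| Cover $C$ | Blocks in $s$ | Value |
|---|---|---|
| $\{v\}$ | $(ae)\ \#\ a(ea)f\ \#\ (af)\ \#$ | $6$ (optimal) |
| $\{u,w\}$ | $ae\ \#\ (ae)(af)\ \#\ af\ \#$ | $4$ |

## 4. Binary alphabets

The last two paragraphs of the proof use only three facts: all pieces have length $k$, exactly one piece equals each $ze$, and (1) holds. These can also be arranged with two letters.

**Proposition 1.** *MCCB over the alphabet $\{0,1\}$ is NP-complete when $k$ is part of the input.*

**Proof.** Give $z$ and the $m$ edges distinct binary labels of length $r=\lceil\log_2(m+1)\rceil$. In each label apply the Thue–Morse substitution $0\mapsto01$, $1\mapsto10$, and then add the prefix $001$ and the suffix $011$. The resulting codewords are distinct and have length $2r+6$. They begin with $00$, end with $11$, and contain neither $000$ nor $111$.

Let $z$ and $e$ now denote these codewords, and define $s_v$ and the pieces as before. The pieces have length $k=4r+12$, and exactly one equals each $ze$. With $p$ running through the $3m$ pieces, set

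$$s=\prod_{v\in V}\bigl(s_v\,(01)^k\bigr),\qquad t=\prod_p(0\,p\,1),\qquad L=k(2m-q).$$

This takes polynomial time, and we only have to verify (1).

Every codeword and every separator $(01)^k$ begins with $0$ and ends with $1$. Hence $s$ contains neither $000$ nor $111$, and the same holds for every block. Each string $0p1$, however, begins with $000$ and ends with $111$. A block crossing between two of them in $t$ would be a substring of $1100$, which is too short. A block inside $0p1$ can contain neither its first nor its last character, so it is the whole piece $p$.

In particular, each block begins with $00$ and ends with $11$. Every character of a separator differs from its neighbors in $s$, so no block begins or ends in a separator. A block is also too short to contain a separator. It therefore lies inside one $s_v$. $\square$

Unless P = NP, hardness fails when both $k$ and the alphabet are fixed. Indeed, every block splits into blocks with lengths between $k$ and $2k-1$, and there is then only a constant number of such words. Dynamic programming over prefixes lists the polynomially many vectors of multiplicities with which these words can occur disjointly in a string. The best vector common to $s$ and $t$ gives the optimum.

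The case $k=1$ is easy over any alphabet, since each letter contributes the smaller of its frequencies in $s$ and $t$.

## 5. Comparison of reductions

Table 2 compares Section 3 with the original proof.

**Table 2.** The two reductions, for a formula with $N$ variables and $M$ clauses and a graph with $n$ vertices and $m$ edges.

| | Ritt et al. (2009) | Section 3 |
|---|---|---|
| Source problem | 3-SAT | Vertex cover |
| Minimum block length | $3$ | Any fixed $k\ge2$ |
| Components | Two strings per variable and clause, each defined in three cases; six kinds of connecting strings; a clause suffix | $s_v$ per vertex; $ze,ez,ez$ per edge |
| Alphabet size | $9MN+5M+1$ | $m+3$ |
| Total length, for fixed $k$ | $\Theta(MN)$ | $O(m+n)$ |
| Candidate occurrences in $t$ | Overlap in chains | Identical or disjoint |

The last row explains the saving. The original proof passes a truth value along a chain of overlaps, closes the chain, and relies on a description of all its best selections. In Section 3 the separators identify all candidate blocks at once. Consistency at a vertex follows because a string has at most one partition into blocks of length $k$. Other selections need no description, since each loses at least one block.

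The case $k=3$ can also be derived from Le and Pfender (2014). For a path with edge colors $c_1,\dots,c_r$, take $s=ac_1ac_2\cdots ac_ra$ and let $t$ list $aca\,\diamond$ once for each color $c$. Solutions then correspond to matchings with distinct colors. This leaves the work to their theorem, whose proof uses the hardness of independent set in bridgeless triangle-free cubic graphs, Petersen's matching theorem, and a conversion of colored cycles into paths. Section 3 needs none of these steps.

## 6. Conclusions

The NP-completeness of MCCB follows from vertex cover by counting blocks in the strings $s_v$. Over an unbounded alphabet, the argument covers the case $k=3$ of Ritt et al. and every other fixed $k\ge2$. Over two letters, it works with $k$ logarithmic in the size of the graph.
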